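# Honest confidence balls at the smoothing rate for a monotone hazard and a monotone density under random censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $L_2$ confidence balls for a monotone hazard rate and a monotone density, based on right censored data. Coverage is required uniformly over monotone functions, including discontinuous ones. Although this class can be estimated only at rate $n^{1/3}$, we construct balls whose radius is of order $n^{-2/5}$ whenever the true function happens to be twice continuously differentiable. The gain from smoothing can therefore be certified without assuming smoothness. At every smooth function with a positive derivative this order is optimal, and we determine the optimal constant in closed form.

## 1. Introduction

Shape constraints are attractive because, unlike bounds on derivatives, they can often be justified by the subject matter. In survival analysis the standard example is a hazard rate that increases with age. Grenander-type estimators of a monotone hazard or density converge at rate $n^{1/3}$ (Huang and Wellner, 1995). Lopuhaä and Musta (2017) showed that kernel smoothing raises the rate to $n^{2/5}$ for twice differentiable functions. They compared the resulting confidence intervals with the likelihood ratio intervals of Banerjee (2008); see also Groeneboom and Jongbloed (2015). The smooth intervals are asymptotically shorter, but their validity rests on a smoothness assumption that cannot be verified. Can the gain from smoothing be claimed by someone who assumes only monotonicity?

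Call a confidence set *honest* if its coverage holds uniformly over the monotone class. At a fixed point the answer is no: honest intervals have length of order at least $n^{-1/3}$ wherever the derivative is positive (see Cai, Low and Xia, 2013, for regression). Honest bands are wider still (Dümbgen, 2003). For $L_2$ loss, Bellec (2021) constructed honest balls in isotonic regression that adapt to the number of constant pieces. At a smooth increasing function their radius is $n^{-1/3}$, up to logarithms.

Juditsky and Lambert-Lacroix (2003), Cai and Low (2006) and Robins and van der Vaart (2006) showed that $L_2$ balls can adapt up to twice a smoothness level that is assumed in advance. For the monotone class, the error of approximation by a fixed $d$-dimensional space is of order $d^{-1/2}$, and the general bound of Robins and van der Vaart again gives $n^{-1/3}$. The exponent $2/5$ does occur in $L_1$ testing of a known discrete distribution under shape constraints (Diakonikolas, Kane and Nikishkin, 2015). Exact constants for tests and balls have been obtained over ellipsoids and related classes (Ermakov, 1990; Ingster and Suslina, 2003; Nickl and Szabó, 2016).

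We show that for $L_2$ loss the answer is yes. Any monotone estimator can be surrounded by an honest ball whose radius is at most $1+\epsilon$ times its actual error, plus $O_P(n^{-2/5})$. We then find the exact cost of honesty. Suppose that the hazard $\lambda$ is twice continuously differentiable with $\lambda'>0$, and let $H$ be the distribution function of the follow-up time. The smallest radius that an honest $1-\alpha$ ball in $L_2(I)$ can achieve with probability $1-\beta$ is asymptotically

$$
\rho_n=\Big(\frac{15}{4}\Big)^{1/5}\left\{\int_I\lambda'(t)^{2/3}\Big(\frac{\lambda(t)}{1-H(t)}\Big)^{4/3}dt\right\}^{3/10}\Big(\frac{z_\alpha+z_\beta}{n}\Big)^{2/5},\tag{1}
$$

where $z_\alpha$ is the upper $\alpha$-quantile of the standard normal law. Thus the rate of the smoothed Grenander-type estimator is exactly the fastest that monotonicity can certify, however smooth the hazard is.

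Sample splitting and estimation of the loss by a $U$-statistic are taken from Robins and van der Vaart (2006), and the lower bound follows Ingster's mixture method. The new ingredients are two inequalities for monotone functions (Lemmas 3.1 and 3.3) and a random step function for which the second inequality is sharp (Lemma 4.1).

Section 2 describes the model and collects preliminary results. The confidence balls for the hazard are constructed in Section 3 and shown to be optimal in Section 4. Section 5 treats a monotone density. Section 6 gives consequences for pointwise intervals and tests, and Section 7 discusses the scope of the results.

## 2. The random censorship model

Let the survival time have distribution function $F$, density $f$, hazard $\lambda$ and cumulative hazard $\Lambda$. It is censored by an independent time with an arbitrary distribution function $G$. We observe $n$ independent copies of $(T,\Delta)$, where $T$ is the smaller of the two times and $\Delta$ indicates an uncensored observation. Put $y(t)=P(T\ge t)$, so that the uncensored times have sub-density $\lambda y$.

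Fix $\tau>0$, $\eta\in(0,1)$ and a compact interval $I\subset(0,\tau)$. Our model is

$$
\mathcal P=\{P:\ \lambda\text{ is nondecreasing on }[0,\tau],\ \ y(\tau)>\eta\}.
$$

Let $I'\subset(0,\tau)$ be a compact interval containing $I$ in its interior. Since $\Lambda(\tau)\le\log(1/\eta)$, every hazard in the model is bounded on $I'$ by $\bar\lambda=\log(1/\eta)/(\tau-\max I')$.

We write $\|\cdot\|_A$ for the norm of $L_2(A)$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mathbb R)$. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A ball with data-dependent centre $\hat\lambda$ and radius $\hat r$ is *honest* if

$$
\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}P\big(\|\hat\lambda-\lambda\|_I\le\hat r\big)\ge1-\alpha .
$$

We call $P\in\mathcal P$ *regular* if $\lambda$ is twice continuously differentiable with $\lambda'>0$ near $I$. Throughout,

$$
h=n^{-2/5},\qquad z=z_\alpha+z_\beta>0,\qquad v=\lambda/y,\qquad J=\int_I(\lambda')^{2/3}v^{4/3},
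$$

the last for regular $P$. With $\vartheta=(120z^2/J)^{1/5}$, formula (1) becomes

$$
\rho_n^2=\tfrac14\vartheta^2Jh^2.\tag{2}
$$

The letter $C$ denotes constants that do not depend on $n$, and $Z$ is a standard normal variable.

To estimate the distance from $\lambda$ to a function $\phi$, we take $N$ observations, a proxy $w$ for $y$ and a bounded symmetric kernel $\mathcal K$ supported in $I'\times I'$. We identify $\mathcal K$ with its integral operator and set

$$
Q=\frac1{N(N-1)}\sum_{i\ne j}\iint\mathcal K\,d\zeta_i\,d\zeta_j,\qquad \zeta_i=\frac{\Delta_i}{w(T_i)}\,\delta_{T_i}-\phi(t)\,dt.\tag{3}
$$

**Lemma 2.1.** *Let $P\in\mathcal P$, $w$, $\mathcal K$ and the bounded function $\phi$ be nonrandom, but allow them to depend on $n$. Suppose that $N\asymp n$, that $\mathcal K$ has operator norm $O(1)$, and that*

$$
\sup_{I'}|w-y|\le n^{-9/20}.\tag{4}
$$

*Put $g=\lambda-\phi$ and $\sigma_n^2=2N^{-2}\iint\mathcal K(s,t)^2v(s)v(t)\,ds\,dt$. Then*

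$$
Q=\langle g,\mathcal Kg\rangle+U+o_P\big(\|\mathcal Kg\|^2+h^2\big),\qquad EU^2\le(1+o(1))\sigma_n^2 .
$$

*Moreover, $U/\sigma_n\to N(0,1)$ in distribution if*

$$
|\mathcal K(s,t)|\le Ch^{-1}\mathbf 1\{|s-t|\le Ch\}\quad\text{and}\quad\liminf_n\sigma_n/h^2>0.\tag{5}
$$

*Proof.* The measure $E\zeta_i$ has density $g_w=\lambda y/w-\phi$, and $\|g_w-g\|_{I'}=o(h)$ by (4). Hoeffding's decomposition writes $Q$ as the sum of $\langle g_w,\mathcal Kg_w\rangle$, a centred linear term with variance at most $C\|\mathcal Kg_w\|^2/n$, and a degenerate $U$-statistic $U$. This gives the expansion.

The kernel $\Psi$ of $U$ is the doubly centred version of

$$
\Psi_0=\frac{\Delta_1\Delta_2\,\mathcal K(T_1,T_2)}{w(T_1)w(T_2)}.
$$

Since $E\Psi^2\le E\Psi_0^2=(1+o(1))N^2\sigma_n^2/2$, the variance bound follows.

Let $\Psi_2(x,x')=E\,\Psi((T,\Delta),x)\Psi((T,\Delta),x')$. By Theorem 1 of Hall (1984), a degenerate $U$-statistic, divided by its standard deviation, is asymptotically standard normal if

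$$
\big(E\Psi_2^2+N^{-1}E\Psi^4\big)\big/(E\Psi^2)^2\to0 .
$$

Under (5), $\Psi-\Psi_0$ is uniformly bounded, and so are the conditional expectations of $|\Psi_0|$ given one argument. Hence $E\Psi^2=E\Psi_0^2+O(1)\asymp h^{-1}$ and $E\Psi^4=O(h^{-3})$. Also $|\Psi_2|\le C/h$, and $|\Psi_2|\le C$ unless its arguments are uncensored times in $I'$ at distance $O(h)$. The latter event has probability $O(h)$, so $E\Psi_2^2=O(h^{-1})$. Hall's ratio is therefore $O(h+(nh)^{-1})\to0$. ∎

In our constructions, $\phi$, $w$ and $\mathcal K$ are computed from a *pilot sample* of size $m\asymp n$, and $Q$ from the other $N=n-m$ observations. We take $w=\max(Y,1)/m$, where $Y(t)$ is the number of pilot times that are at least $t$. By the Dvoretzky–Kiefer–Wolfowitz inequality, (4) holds with probability tending to one, uniformly in $\mathcal P$. To prove a uniform statement, it is then enough to argue conditionally on the pilot sample, along an arbitrary sequence of laws in $\mathcal P$ and of pilot samples satisfying (4).

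Next, let $\Lambda_m$ be the Nelson–Aalen estimator from the pilot sample. Let $k$ be a symmetric, twice continuously differentiable function with support $[-1,1]$ and integral one. With $k_b=b^{-1}k(\cdot/b)$, define

$$
\hat\lambda(x)=\int k_b(x-u)\,d\Lambda_m(u).\tag{6}
$$

**Lemma 2.2.** *Fix $P\in\mathcal P$ with $\lambda$ twice continuously differentiable near $I$, and a sufficiently small neighbourhood $S$ of $I$. Let $m=\lceil\delta n\rceil$ and $b=cn^{-1/5}$. Then $\hat\lambda\to\lambda$ and $\hat\lambda'\to\lambda'$ uniformly on $S$ in probability, and $\|\hat\lambda-\lambda\|_S=O_P(h)$. If $\int u^2k(u)\,du=0$, then*

$$
\limsup_n P\big(\|\hat\lambda-\lambda\|_S^2>xh^2\big)\le \frac{C}{\delta cx},\qquad x>0,
$$

*with $C$ independent of $\delta$, $c$ and $x$.*

*Proof.* The event $Y(\tau)>0$ has probability tending to one. On this event, $\Lambda_m-\Lambda$ agrees on $[0,\tau]$ with a martingale whose predictable variation is $\int\lambda\mathbf 1\{Y>0\}/Y$. Moreover $E[\mathbf 1\{Y>0\}/Y]\le2/(m\eta)$.

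Doob's inequality gives $\sup_{[0,\tau]}|\Lambda_m-\Lambda|=O_P(n^{-1/2})$. Integration by parts then yields the two uniform limits, since $b^{-2}n^{-1/2}\to0$. The martingale part of (6) has variance at most $C/(mb)\le Ch^2/(\delta c)$. The bias $k_b*\lambda-\lambda$ is uniformly $O(b^2)$, and it is $o(b^2)$ if the second moment of $k$ vanishes. Markov's inequality completes the proof. ∎

The smoothed Grenander-type estimator is obtained by replacing $\Lambda_m$ in (6) by its greatest convex minorant on $[0,\tau]$. If $\lambda$ and $\lambda'$ are positive and continuous on $[0,\tau]$, the minorant differs from $\Lambda_m$ uniformly by $O_P((\log n/n)^{2/3})$. This is Corollary 3.4 of Durot and Lopuhaä (2014), in its version for increasing hazards. In that case integration by parts shows that Lemma 2.2 holds for the smoothed Grenander-type estimator too.

## 3. Confidence balls for a monotone hazard

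The statistic $Q$ sees only a smoothed version of the error $\lambda-\hat\lambda$. Our first lemma uses monotonicity to bound the unseen part by a small fraction of the error itself, plus a remainder.

**Lemma 3.1.** *Let $\phi:I\to[0,\bar\lambda]$ be nondecreasing, $d\ge1$ and $\gamma\in(0,1]$. There is a partition of $I$ into at most $Cd/\gamma$ intervals, with $C$ absolute, that has the following property. If $\Pi$ is the projection onto step functions on the partition, then for every nondecreasing $\lambda:I\to[0,\bar\lambda]$ the difference $g=\lambda-\phi$ satisfies*

$$
\|g-\Pi g\|_I^2\le\gamma\big(\|g\|_I^2+\bar\lambda^2|I|\,d^{-2}\big).
$$

*Proof.* By scaling, take $I=[0,1]$ and $\bar\lambda=1$. Extend $\phi$ and $\lambda$ by $0$ to the left and by $1$ to the right, so that $g=0$ outside $I$. For a dyadic interval $D\subset I$, let $cD$ be the concentric interval that is $c$ times as long, and let $\omega(D)$ be the increment of $\phi$ over $5D$.

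Call $D$ *good* if $|D|\omega(D)^2\le d^{-3}$. All sufficiently short intervals are good, so the maximal good intervals partition $I$. The sum of $\omega(D)$ over intervals of length $2^{-j}$ is at most $5$. Hence the number of intervals that are not good is at most

$$
\sum_{j\ge0}\min\big(2^j,\,5d^{3/2}2^{-j/2}\big)\le Cd .
$$

Each maximal good interval is $I$ or a child of one of these, so there are at most $Cd$ maximal good intervals.

Suppose that $D$ and $D'$ are maximal good intervals, that $3D$ meets $3D'$, and that $|D'|\le|D|/8$. Then the parent $D''$ of $D'$ satisfies $5D''\subset5D$, so it is good, a contradiction. It follows that each point lies in at most $12$ of the intervals $3D$.

The increment of $\lambda$ over $D$ is at most the difference between its averages over the outer thirds of $3D$. Let $g_-$ and $g_+$ be the averages of $g$ over those thirds. The total variation $V_D$ of $g$ on $D$ is then at most $|g_-|+|g_+|+2\omega(D)$. Therefore

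$$
|D|V_D^2\le3\int_{3D}g^2+12d^{-3},\qquad\text{and so}\qquad\sum_D|D|V_D^2\le C\big(\|g\|_I^2+d^{-2}\big).
$$

Cutting $D$ into $s$ equal parts gives $\|g-\Pi g\|_D^2\le|D|V_D^2/s$. Take $s=\lceil C/\gamma\rceil$. ∎

**Theorem 3.2.** *Let $\hat\lambda:I\to[0,\bar\lambda]$ be any nondecreasing estimator computed from a pilot sample of size $\lceil n/2\rceil$, and let $\epsilon\in(0,1]$. There is a radius $\hat r$ such that the ball $(\hat\lambda,\hat r)$ is honest and, uniformly in $\mathcal P$,*

$$
\hat r\le(1+\epsilon)\|\hat\lambda-\lambda\|_I+O_P(n^{-2/5}).
$$

*Proof.* Apply Lemma 3.1 with $\phi=\hat\lambda$, $d=1/h$ and $\gamma=\epsilon/(1+\epsilon)$. For $g=\lambda-\hat\lambda$ this gives

$$
\|\Pi g\|_I^2\le\|g\|_I^2\le(1+\epsilon)\|\Pi g\|_I^2+Ch^2 .
$$

Use the kernel of $\Pi$ as $\mathcal K$ in (3). Its operator norm is one, and $\iint\mathcal K^2$ equals the number of intervals, which is $O(1/h)$. By Lemma 2.1,

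$$
Q=\|\Pi g\|_I^2+U+o_P(\|g\|_I^2+h^2),\qquad EU^2\le Ch^4 .
$$

Put $\hat r^2=\{(1+2\epsilon)Q+Mh^2\}_+$. By Chebyshev's inequality the ball is honest once $M$ is large enough, depending only on $\alpha$, $\epsilon$ and the model. The bound on $\hat r$ follows from the same two displays, since $1+2\epsilon<(1+\epsilon)^2$. ∎

Any estimator can be projected onto the nondecreasing functions with values in $[0,\bar\lambda]$ without increasing its error. By Lemma 2.2, we thus obtain honest balls of radius $O_P(n^{-2/5})$ at every twice continuously differentiable hazard. Under the conditions stated after that lemma, the smoothed Grenander-type estimator can be used as the centre.

For the optimal constant we replace $\Pi$ by convolution with

$$
K(t)=3(1-|t|)(1-2|t|)\,\mathbf 1\{|t|\le1\},\qquad\int K=1,\qquad\|K\|^2=\frac{12}5 .
$$

This is the symmetrized form of the optimal end point kernel in boundary correction (Cheng, Fan and Marron, 1997; Zhang and Karunamuni, 1998). Write $K_\ell=\ell^{-1}K(\cdot/\ell)$.

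**Lemma 3.3.** *Let $\chi:\mathbb R\to[0,1]$ be Lipschitz and vanish outside a compact interval $D$. On $D$, let $\lambda$ be nondecreasing and let $\phi$ be continuously differentiable with $\phi'\le a$, where $a\ge0$. Put $g=\lambda-\phi$ and $\psi=\chi g$. Then, for every $\ell>0$,*

$$
\|\psi\|^2\le\langle\psi,K_\ell*\psi\rangle+\frac{\ell^2}{20}\Big(a\sqrt{|D|+2\ell}+\|\chi'g\|\Big)^2+\ell\,\|\psi\|\,\|\chi'g\| .
$$

*Proof.* Let $\nu(t)=|t|(1-|t|/\ell)_+^3$. Then $\nu\ge0$, $\int\nu=\ell^2/10$ and $\int|\nu'|\le\ell$. In the sense of distributions, $\nu''=2\delta_0-2K_\ell$.

Let $D^+$ be the $\ell$-neighbourhood of $D$ and put $p=a\mathbf 1_{D^+}-\chi'g$. The measure

$$
\mu=d\psi+p\,dt=\chi\,d\lambda+(a\mathbf 1_{D^+}-\chi\phi')\,dt
$$

is nonnegative. Integration by parts gives

$$
0\le\iint\nu(s-t)\,\mu(ds)\mu(dt)=-2\|\psi\|^2+2\langle\psi,K_\ell*\psi\rangle-2\langle\psi,\nu'*p\rangle+\langle p,\nu*p\rangle .
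$$

Since $\nu'*\mathbf 1_{D^+}=0$ on $D$, Young's inequality bounds the last two terms by $2\ell\|\psi\|\|\chi'g\|$ and $\ell^2\|p\|^2/10$. ∎

We now define the optimal ball, which depends on a small parameter $\delta\in(0,1/2)$. Choose finitely many intervals $I_j\subset I'$ meeting $I$, and Lipschitz functions $\chi_j\ge0$ that are positive exactly on their interiors, such that

$$
|I_j|\le\delta,\qquad\sum_j|I_j|\le|I|+\delta,\qquad\mathbf 1_I\le\sum_j\chi_j^2\le1 .
$$

For instance, slightly enlarge the cells of a fine partition of $I$ and use sine and cosine transitions on the overlaps. Put $S=\bigcup_jI_j$.

Let $\hat\lambda$ be the estimator (6), with $m=\lceil\delta n\rceil$, $b=\delta^{-2}n^{-1/5}$ and $\int u^2k(u)\,du=0$. Let $E_n$ be the event that $\hat\lambda$, $\hat\lambda'$ and $w$ take values in $[\delta,1/\delta]$ on $S$. On $E_n$ put $\hat v=\hat\lambda/w$ and

$$
\hat a_j=\sup_{I_j}\hat\lambda',\qquad\hat v_j=\sup_{I_j}\hat v,\qquad\hat J=\sum_j|I_j|\,\hat a_j^{2/3}\hat v_j^{4/3},\qquad\ell_j=h\Big(\frac{120z^2}{\hat J}\Big)^{1/5}\Big(\frac{\hat v_j}{\hat a_j}\Big)^{2/3}.
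$$

Compute $Q$ with $\phi=\hat\lambda$ and $\mathcal K(s,t)=\sum_j\chi_j(s)K_{\ell_j}(s-t)\chi_j(t)$. Define

$$
\hat B=\frac1{20}\sum_j|I_j|\,\hat a_j^2\ell_j^2,\qquad\hat\sigma^2=\frac2{N^2}\iint\mathcal K(s,t)^2\hat v(s)\hat v(t)\,ds\,dt,
$$

and

$$
\hat r^2=(1+\delta)\big(Q+\hat B+z_\alpha\hat\sigma\big)_+ .\tag{7}
$$

Outside $E_n$ put $\hat r=\infty$.

**Theorem 3.4.** *For every $\delta\in(0,1/2)$, the ball defined by (7) is honest. If $P$ is regular and $\epsilon>0$, then for all sufficiently small $\delta$,*

$$
\liminf_nP\big(\hat r\le(1+\epsilon)\rho_n\big)\ge1-\beta .
$$

*Proof.* We start with honesty. Take any sequence of laws in $\mathcal P$ and of pilot samples satisfying $E_n$ and (4). Then $\ell_j\asymp h$, $\hat B=O(h^2)$, and $\mathcal K$ satisfies the first condition in (5). For some $c>0$, we have $\mathcal K(s,t)\ge c/h$ when $s\in I$ and $|s-t|\le ch$. Hence $\hat\sigma\asymp h^2$.

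Put $g=\lambda-\hat\lambda$, which is uniformly bounded on $S$, and

$$
d_n^2=\sum_j\|\chi_jg\|^2\ge\|g\|_I^2,\qquad e_n=\|g\|_S .
$$

We have $\|\mathcal Kg\|\le Cd_n$. Summing Lemma 3.3 over $j$ and applying Lemma 2.1 gives

$$
Q+\hat B\ge d_n^2+U-Ce_n(h^2+hd_n)-o_P(d_n^2+h^2),\qquad U=O_P(h^2).\tag{8}
$$

By passing to a subsequence, we may assume that $d_n/h$ tends to infinity or stays bounded. In the first case, (8) gives $Q+\hat B+z_\alpha\hat\sigma\ge(1-o_P(1))d_n^2$. The factor $1+\delta$ in (7) then makes the coverage tend to one.

In the second case $e_n\to0$, because $g$ is bounded and $\sum_j\chi_j^2>0$ almost everywhere on $S$. Consequently

$$
|\hat\sigma^2-\sigma_n^2|\le Ch^4\int_S|\hat v-v|=o(h^4).
$$

Thus (5) holds and $U/\hat\sigma\to N(0,1)$. By (8), the ball covers $\lambda$ whenever $U/\hat\sigma+z_\alpha\ge o_P(1)$. This event has limiting probability $1-\alpha$, which proves honesty.

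Now fix a regular $P$. For small $\delta$, Lemma 2.2 gives $P(E_n)\to1$. It also shows that $\hat a_j$ and $\hat v_j$ converge in probability to the suprema of $\lambda'$ and $v$ over $I_j$. Hence $\ell_j/h$ and $\hat B/h^2$ converge to constants $l_j$ and $B_\delta$, and

$$
\frac{\hat\sigma^2}{h^4}\to\sigma_\delta^2=\frac2{(1-\delta)^2}\int_Sv(s)^2\Big\|\sum_j\chi_j(s)^2K_{l_j}\Big\|^2ds .
$$

The $l_j$ are bounded away from zero and infinity, uniformly in small $\delta$. Outside a set of measure $\delta$, each point of $S$ lies in $I$ and in exactly one $I_j$. As $\lambda'$ is continuous and $v$ is monotone, letting $\delta\to0$ gives

$$
B_\delta\to\frac{\vartheta^2J}{20},\qquad z^2\sigma_\delta^2\to\frac{24z^2J}{5\vartheta}=\Big(\frac{\vartheta^2J}5\Big)^2 .
$$

By (2), the limits of $B_\delta$ and $z\sigma_\delta$ are one fifth and four fifths of $\rho_n^2/h^2$.

Finally, $|\langle g,\mathcal Kg\rangle|\le\|g\|_S^2\int|K|$. By Lemma 2.2, this exceeds $\delta^{1/2}h^2$ with limiting probability at most $C\delta^{1/2}$, where $C$ does not depend on $\delta$. Lemma 2.1 now yields

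$$
\liminf_{\delta\to0}\liminf_nP\big(\hat r\le(1+\epsilon)\rho_n\big)\ge P\Big(\frac15+\frac45\cdot\frac{Z+z_\alpha}z<(1+\epsilon)^2\Big)>P(Z\le z_\beta)=1-\beta .\qquad∎
$$

The two constructions can be combined. Use Theorem 3.2 with a small error probability $\alpha'$ and Theorem 3.4 with $\alpha-\alpha'$, and report the ball with the smaller radius. The result is honest and always finite, and the loss in the constant vanishes as $\alpha'\to0$.

## 4. A lower bound for the radius

The double integral in the proof of Lemma 3.3 vanishes when $\mu$ consists of atoms at least $\ell$ apart. To show that (1) is optimal, we therefore look for a random step function with jumps at least one unit apart, whose deviation from the identity has covariance proportional to $K$.

Its jump measure must have a pair correlation that is zero below distance one, has an atom at one, and is constant beyond. Correlations of this form were considered for sphere packings by Torquato and Stillinger (2002). We realize the one that we need by atoms of random mass.

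**Lemma 4.1.** *For each $L\ge6$ there is a random function $\xi$, vanishing outside $[0,L]$, such that $t+\xi(t)$ is nondecreasing and $E\xi(t)=0$ for all $t$. Its covariance $R_L(s,t)=E\xi(s)\xi(t)$ satisfies, as $L\to\infty$,*

$$
r_L=\frac1L\int R_L(t,t)\,dt\to\frac14,\qquad q_L=\frac1L\iint R_L(s,t)^2\,ds\,dt\to\frac1{60}.
$$

*Proof.* We start from Lebesgue measure on $[0,L]$ and change it by a bounded number of random moves $\mu\mapsto\mu'$. Call a move *fair* if it preserves nonnegativity and total mass and, conditionally on the past,

$$
E\mu'=\mu,\qquad E(\mu'\otimes\mu')=\mu\otimes\mu\quad\text{on }\{(s,t):t>s+1\}.\tag{9}
$$

For a move confined to a given interval of length one, the second identity follows from the first. We work from left to right. To the right of a point $x$, called the *front*, the measure is still Lebesgue at the start of each cycle described below. We use three moves.

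*Pairing.* Suppose that $\mu$ has constant density $\theta\ge1$ on $(x,x+1)$ and density one further right. Draw $u\in(0,1)$ with

$$
P(u>s)=\frac{\theta(1-s)}{\theta+s},\qquad\text{that is, with density}\qquad\varphi(s)=\frac{\theta(\theta+1)}{(\theta+s)^2}.
$$

Replace the mass $\theta+u$ of $(x,x+1+u]$ by a *pair* of atoms at $x+u$ and $x+1+u$, with respective masses

$$
A(u)=\frac{(\theta+u)^2}{\theta+1},\qquad B(u)=\frac{(1-u)(\theta+u)}{\theta+1}.
$$

The front moves to $x+1+u$. We have $A+B=\theta+u$. Also $\varphi(s)A(s)=\theta$ and $\varphi(s)B(s)+P(u<s)=1$, which give the first identity in (9).

For the second identity, if $s\le x$ or $s\ge x+1$, then one of the two coordinates lies outside the interval $(x,x+2)$ affected by the move. If $x<s<x+1$, then $\mu'$ has mass at $s$ only when $s=x+u$, and in that case $\mu'=\mu$ to the right of $s+1$. So pairing is fair. Direct integration gives

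$$
E(AB)=\frac{\theta(3\theta+1)}{6(\theta+1)},\qquad Eu=EB=\theta\int_0^1\frac{1-s}{\theta+s}\,ds.\tag{10}
$$

*Gambling.* Suppose that there is an atom of mass $B$ at the front $x$, with Lebesgue measure to its right. Put $\theta=1+B$. With probability $1/\theta$, spread the atom uniformly over $(x,x+1)$, where the density becomes $\theta$. Otherwise, add all the mass of $(x,x+1)$ to the atom and move the front to $x+1$. This move preserves the mean, so it is fair.

*Merging.* Given two atoms at distance less than one, give their total mass to one of them, chosen with probability proportional to its mass. This is the pivotal step of Deville and Tillé (1998), and it is also fair.

A *cycle* begins with a pairing with $\theta=1$. With probability $1-p$ the cycle then ends. With probability $p$ we gamble the new right atom and, if it is spread out, perform a second pairing with $\theta=1+B$. Cycles are independent and identically distributed up to translation, and each advances the front by between one and four units. Let $\kappa(p)$ be the expected sum of the products $AB$ in a cycle, divided by the expected advance.

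We claim that $\kappa(p)=1/4$ for some $p$. By (10),

$$
\kappa(0)=\frac{1/3}{2\log2}<\frac14 .
$$

The first pairing has $B=(1-u^2)/2\le1/2$ and $EB=2\log2-1$. Given $B$, the gamble and the possible second pairing contribute the expected product

$$
\frac{3\theta+1}{6(\theta+1)}=\frac13+\frac B{6(2+B)}\ge\frac13+\frac B{15}
$$

and the expected advance

$$
1+\int_0^1\frac{1-s}{1+B+s}\,ds\le2\log2-\frac B{10}.
$$

For the last inequality we used $(1+s)^{-1}-(1+B+s)^{-1}\ge B/5$. Hence

$$
\kappa(1)\ge\frac{2/3+(2\log2-1)/15}{4\log2-(2\log2-1)/10}>\frac{0.69}{2.74}>\frac14 .
$$

The claim follows by continuity, and we fix such a $p$.

Run cycles from $x=0$ until the front exceeds $L-4$. To the left of the front, the measure is then carried by the pairs, which span disjoint intervals of length one. Two atoms at distance less than one must be the right atom of one pair and the left atom of the next. Such couples are disjoint, and we merge them one at a time.

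Let $\mu$ be the final measure. Put $\xi(t)=\mu[0,t]-t$ on $[0,L]$ and $\xi=0$ elsewhere. Then $t+\xi(t)$ is nondecreasing and $E\xi(t)=0$. Since $\mu$ has total mass $L$, for $0\le s\le t\le L$ we have

$$
R_L(s,t)=\big(\mathrm{Leb}\otimes\mathrm{Leb}-E(\mu\otimes\mu)\big)\big([0,s]\times(t,L]\big).\tag{11}
$$

By (9), points at distance greater than one contribute nothing to (11). So $R_L(s,t)=0$ for $|t-s|\ge1$. Also $R_L(t,t)\le1/2$, whence $|R_L|\le1/2$.

Let $0\le d<1$ and $1\le s\le L-6$. No two atoms are at distance less than one, so (11) becomes

$$
R_L(s,s+d)=\tfrac12(1-d)^2-c\big((s+d-1,s]\big),
$$

where $c(D)=E\sum_{x\in D}\mu\{x\}\mu\{x+1\}$. Atoms of different pairs are almost surely not at distance exactly one. After a pair is created, each move changes at most one of its masses and preserves its conditional mean. Therefore $c(D)$ is the expected sum of $AB$ over pairs created with left atom in $D$.

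In the stated range of $s$, this quantity is unaffected by stopping the cycles. The cycle length is bounded and non-lattice, so the key renewal theorem gives $c((s+d-1,s])\to\kappa(p)(1-d)$ as $s\to\infty$. Thus

$$
R_L(s,s+d)\to\tfrac12(1-d)^2-\tfrac14(1-d)=\frac{K(d)}{12}\qquad(s\to\infty,\ s\le L-6).
$$

Bounded convergence yields $r_L\to K(0)/12=1/4$ and $q_L\to\|K\|^2/144=1/60$. ∎

The next theorem applies to all honest balls, whether or not they use sample splitting. It shows that $\rho_n^2$ must be paid in addition to the squared error of the centre.

**Theorem 4.2.** *Let $(\hat\lambda,\hat r)$ be any honest ball, and let $P_0$ be regular with hazard $\lambda_0$. With $\rho_n$ evaluated at $P_0$, for every $\epsilon\in(0,1)$,*

$$
\limsup_nP_0\Big(\hat r^2\le(1-\epsilon)\big(\|\hat\lambda-\lambda_0\|_I^2+\rho_n^2\big)\Big)<1-\beta .
$$

*Proof.* It suffices to prove the weak inequality. The strict one follows by applying it with a smaller $\epsilon$ and a slightly larger $\beta$. Below, $y$, $v$ and $J$ refer to $P_0$.

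*Step 1: the prior.* Fix a large $L$ and put

$$
\vartheta_L=\Big(\frac{2z^2}{q_LJ}\Big)^{1/5},\qquad\ell(x)=h\vartheta_L\Big(\frac{v(x)}{\lambda_0'(x)}\Big)^{2/3}.
$$

Starting from $x_0=\min I$, set $\ell_j=\ell(x_j)$ and $x_{j+1}=x_j+L\ell_j$ for as long as $x_{j+1}\in I$. Let $a_j$ be the minimum of $\lambda_0'$ on $[x_j,x_{j+1}]$. With independent copies $\xi_j$ of the function in Lemma 4.1, define

$$
g(t)=\sum_ja_j\ell_j\,\xi_j\Big(\frac{t-x_j}{\ell_j}\Big),\qquad\Gamma_g(t)=\int_0^tg,\qquad R(s,t)=Eg(s)g(t).
$$

There are $O(1/h)$ blocks, and $|g|\le Ch$ because $|\xi|\le L$. The function $\lambda_0+g$ is nondecreasing on $[0,\tau]$. For large $n$, the law $P_g$ with this hazard and unchanged censoring belongs to $\mathcal P$.

Kolmogorov's maximal inequality gives $\sup|\Gamma_g|=O_P(h^{3/2})=O_P(n^{-3/5})$. Riemann sums and the law of large numbers give

$$
\frac{\|g\|^2}{h^2}\to r_L\vartheta_L^2J\ \text{ in probability},\qquad n^2\iint\frac{R(s,t)^2}{v(s)v(t)}\,ds\,dt\to q_L\vartheta_L^5J=2z^2.\tag{12}
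$$

As $L\to\infty$, the first limit tends to $\vartheta^2J/4=\rho_n^2/h^2$.

*Step 2: the likelihood ratio.* For one observation, the likelihood ratio of $P_g$ to $P_0$ is

$$
l_g=\Big(1+\frac{g(T)}{\lambda_0(T)}\Big)^\Delta e^{-\Gamma_g(T)}.
$$

If $\tilde g$ is a second draw from the prior, then

$$
l_gl_{\tilde g}=l_{g+\tilde g}+\Delta\,\frac{g(T)\tilde g(T)}{\lambda_0(T)^2}\,e^{-\Gamma_{g+\tilde g}(T)}.
$$

Since $E_0l_{g+\tilde g}=1$, $|\Gamma_{g+\tilde g}|\le Ch$ and $nh^3\to0$, we have uniformly

$$
E_0\,l_gl_{\tilde g}=1+\int\frac{g\tilde g}v+o(1/n).\tag{13}
$$

Let $\mathcal L_g$ be the likelihood ratio of the sample, $\bar{\mathcal L}$ its prior mean, and $\bar P$ the corresponding mixture law. For independent $g$ and $\tilde g$, the variable $n\int g\tilde g/v$ is a sum of independent centred terms, each of size $O(nh^3)=o(1)$. By (12) its variance tends to $2z^2$. Hence

$$
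\limsup_nE_0\bar{\mathcal L}^2\le\lim_nE\exp\Big(n\int\frac{g\tilde g}v\Big)=e^{z^2}.\tag{14}
$$

Now form $Q$ with $N=n$, $\phi=\lambda_0$, $w=y$ and $\mathcal K(s,t)=h^{-3}R(s,t)/\{v(s)v(t)\}$. Conditions (4) and (5) hold under $P_0$, with $\sigma_n/h^2\to2z$. The same is true under $P_g$ for $g$ in a set of prior probability tending to one.

The variable $\langle g,\mathcal Kg\rangle$ is a sum of $O(1/h)$ independent terms of size $O(h^3)$, so (12) gives $\langle g,\mathcal Kg\rangle/h^2\to2z^2$ in probability. By Lemma 2.1, $W=Q/(2zh^2)$ converges in law to $Z$ under $P_0$ and to $Z+z$ under $\bar P$.

We identify the limit of $\bar{\mathcal L}$ by matching second moments, as in Janson (1995). For bounded continuous $\psi$, (14) yields

$$
\limsup_nE_0\big(\bar{\mathcal L}-\psi(W)\big)^2\le e^{z^2}-2E\psi(Z+z)+E\psi(Z)^2=E\big(e^{zZ-z^2/2}-\psi(Z)\big)^2 .
$$

The right side can be made arbitrarily small. So $\bar{\mathcal L}$ converges in law to $e^{zZ-z^2/2}$ under $P_0$. For any events $A_n$ and any $c>0$,

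$$
P_0(A_n)\le\bar P(A_n)/c+E_0(1-\bar{\mathcal L}/c)_+ .
$$

Taking $c=\exp(zz_\beta-z^2/2)$, we conclude that

$$
\limsup_n\bar P(A_n)\le\alpha\quad\Longrightarrow\quad\limsup_nP_0(A_n)\le1-\beta.\tag{15}
$$

*Step 3: no centre can follow the perturbation.* On $I$, write $\hat\lambda-\lambda_0=\hat d\,\hat u$, where $\hat d\ge0$ and $\|\hat u\|_I=1$. Fix $\gamma>0$. Suppose first that the data have law $P_0$ and are independent of $g$. Given the data, $\langle\hat u,g\rangle$ is a sum of independent centred terms bounded by $Ch^{3/2}\|\hat u\|_{[x_j,x_{j+1}]}$. By Hoeffding's inequality, it exceeds $\gamma h$ with probability at most $\exp(-\gamma^2/(Ch))$.

The joint law in which the data are drawn from $P_g$ has density $\mathcal L_g$ with respect to this product law. By (13), $E_0\mathcal L_g^2\le\exp(Cnh^2)$. Under the joint law, the Cauchy–Schwarz inequality therefore gives

$$
P\big(\langle\hat u,g\rangle>\gamma h\big)\le\exp\big(Cn^{1/5}-\gamma^2n^{2/5}/C\big)\to0 .
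$$

Take $L$ large and $\gamma$ small. By (12), with probability tending to one,

$$
\|\hat\lambda-(\lambda_0+g)\|_I^2\ge(1-\gamma)\hat d^2+\|g\|^2-\gamma h^2>(1-\epsilon)(\hat d^2+\rho_n^2).
$$

When this holds and the event $A_n$ in the theorem occurs, the ball misses $\lambda_0+g$. Honesty gives $\limsup_n\bar P(A_n)\le\alpha$, and (15) finishes the proof. ∎

## 5. Confidence balls for a monotone density

Now let $\mathcal P$ consist of all laws with $P(T\ge\tau)>\eta$ for which $f$ is nondecreasing on $[0,\tau]$. Define honesty and regularity with $f$ in place of $\lambda$, and put $\bar G(t)=1-G(t-)$. Let $w$ be the Kaplan–Meier estimator of $\bar G$ from the pilot sample, bounded below by $1/m$. In place of (6) use

$$
\hat f(x)=\frac1m\sum_{i=1}^m\frac{\Delta_i\,k_b(x-T_i)}{w(T_i)}.
$$

**Theorem 5.1.** *Theorems 3.2, 3.4 and 4.2 hold for the density, with $\bar\lambda$ replaced by $1/(\tau-\max I')$ and*

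$$
\rho_n=\Big(\frac{15}4\Big)^{1/5}\left\{\int_If'(t)^{2/3}\Big(\frac{f(t)}{1-G(t)}\Big)^{4/3}dt\right\}^{3/10}\Big(\frac{z_\alpha+z_\beta}n\Big)^{2/5}.
$$

*Proof.* The uncensored times have sub-density $f\bar G$, and $f\le1/(\tau-\max I')$ on $I'$. We replace $(\lambda,y,v)$ by $(f,\bar G,f/\bar G)$ throughout. Three points need to be checked.

The first is condition (4). Bitouzé, Laurent and Massart (1999) show that the Kaplan–Meier estimator $G_m$ satisfies

$$
P\big(\sqrt m\,\sup|(1-F)(G_m-G)|>x\big)\le2.5\,e^{-2x^2+Cx},
$$

with $C$ absolute. As $1-F>\eta$ on $[0,\tau]$, (4) again holds with probability tending to one, uniformly in $\mathcal P$.

The second is Lemma 2.2. Let

$$
F^\circ(t)=\frac1m\sum_{i=1}^m\frac{\Delta_i\mathbf 1\{T_i\le t\}}{\bar G(T_i)}.
$$

This is an unbiased empirical mean over a bounded VC class, so $\sup_{[0,\tau]}|F^\circ-F|=O_P(n^{-1/2})$. The variance of $k_b*dF^\circ$ is at most $C/(mb)$, so the proof of Lemma 2.2 applies to it. Increments of $F^\circ$ over intervals of length $2b$ near $I$ are uniformly $O_P(b)$. Replacing $\bar G$ by $w$ thus changes $k_b*dF^\circ$ by $O_P(n^{-1/2})$ and its derivative by $O_P(n^{-1/2}/b)$. Both are negligible.

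The third is (13). Let $P_g$ have density $f_0+g$ on $[0,\tau]$, and the multiple of $f_0$ on $(\tau,\infty)$ that makes the total mass one. For an uncensored observation with $T\le\tau$, we have $l_g-1=g(T)/f_0(T)$. For every other observation,

$$
l_g-1=-\frac{\Gamma_g(T\wedge\tau)}{1-F_0(T\wedge\tau)}.
$$

Hence

$$
E_0\,l_gl_{\tilde g}=1+\int\frac{g\tilde g}v+O\big(\sup|\Gamma_g|\,\sup|\Gamma_{\tilde g}|\big).
$$

Condition the prior on $\sup|\Gamma_g|\le n^{-11/20}$, an event of probability tending to one. Then (13) holds. The conditioning multiplies the upper bounds in Steps 2 and 3 by at most $1+o(1)$, and it does not affect the limits in probability. ∎

## 6. Pointwise confidence intervals and tests

Honest intervals at a prescribed point cannot have length of smaller order than $n^{-1/3}$. Our results show that this obstruction disappears if a small fraction of points may be missed. For an honest ball and $\gamma\in(0,1)$, consider the intervals

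$$
\hat\lambda(x)\pm\frac{\hat r}{\sqrt{\gamma|I|}},\qquad x\in I .
$$

By Markov's inequality, whenever the ball covers $\lambda$ they cover $\lambda(x)$ outside a set of measure at most $\gamma|I|$. This is coverage in the spirit of Cai, Low and Ma (2014), but it holds here under monotonicity alone. With the ball of Theorem 3.2 around a smoothed estimator, the length is $O_P(n^{-2/5})$ at twice continuously differentiable hazards.

We also obtain the exact detection boundary for goodness of fit against monotone alternatives.

**Corollary 6.1.** *Let $P_0$ be regular, and consider testing $P_0$ against $\{P\in\mathcal P:\|\lambda-\lambda_0\|_I\ge c\rho_n\}$. Tests with asymptotic level at most $\beta$ and uniform asymptotic power at least $1-\alpha$ exist if $c>1$, and do not exist if $0<c<1$. The same holds for the density.*

*Proof.* The proof of Theorem 3.4 applies with $\lambda_0$ in place of $\hat\lambda$. For $c>1$, use this ball with small $\delta$ and reject when $\hat r\ge c\rho_n$. Honesty gives the power, and the bound on the radius gives the level.

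For $c<1$, use the prior of Theorem 4.2 with large $L$ and with some $\beta'>\beta$ close to $\beta$. By (12), $\|g\|\ge c\rho_n$ with probability tending to one. Applying (15) to the acceptance region shows that the asymptotic level is at least $\beta'$. ∎

## 7. Discussion

In $L_2$, monotonicity is enough to certify the $n^{2/5}$ rate of smoothed estimators, and the exact cost of doing so is (1). The least favourable competitors of a smooth hazard are random step functions with steps of width and height of order $n^{-2/5}$.

Coverage in our results is uniform over the model. The optimal radius is an asymptotic statement at each fixed regular law, and it is approached as $\delta\to0$. We have not studied the choice of $\delta$ or the behaviour in small samples.

The interval $I$ cannot be extended to $\tau$ without a bound on the hazard. Raising $\lambda$ by $n^3$ on $[\tau-n^{-5},\tau]$ is asymptotically undetectable, yet it moves $\lambda$ by $n^{1/2}$ in $L_2$.

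A natural next case is convexity, where the same balance between bias and variance suggests the radius $n^{-4/9}$. A proof, and the corresponding constant, would require analogues of Lemmas 3.3 and 4.1.

## References

Banerjee, M. (2008). Estimating monotone, unimodal and U-shaped failure rates using asymptotic pivots. *Statist. Sinica* 18, 467–492.

Bellec, P. C. (2021). Adaptive confidence sets in shape restricted regression. *Bernoulli* 27, 66–92.

Bitouzé, D., Laurent, B. and Massart, P. (1999). A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Ann. Inst. H. Poincaré Probab. Statist.* 35, 735–763.

Cai, T. T. and Low, M. G. (2006). Adaptive confidence balls. *Ann. Statist.* 34, 202–228.

Cai, T. T., Low, M. G. and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. *J. Amer. Statist. Assoc.* 109, 1054–1070.

Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* 41, 722–750.

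Cheng, M.-Y., Fan, J. and Marron, J. S. (1997). On automatic boundary corrections. *Ann. Statist.* 25, 1691–1708.

Deville, J.-C. and Tillé, Y. (1998). Unequal probability sampling without replacement through a splitting method. *Biometrika* 85, 89–101.

Diakonikolas, I., Kane, D. M. and Nikishkin, V. (2015). Testing identity of structured distributions. *Proc. 26th ACM–SIAM Symposium on Discrete Algorithms*. arXiv:1410.2266.

Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* 9, 423–449.

Durot, C. and Lopuhaä, H. P. (2014). A Kiefer–Wolfowitz type of result in a general setting, with an application to smooth monotone estimation. *Electron. J. Stat.* 8, 2479–2513.

Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* 35, 667–679.

Groeneboom, P. and Jongbloed, G. (2015). Nonparametric confidence intervals for monotone functions. *Ann. Statist.* 43, 2019–2054.

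Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14, 1–16.

Huang, J. and Wellner, J. A. (1995). Estimation of a monotone density or monotone hazard under random censoring. *Scand. J. Statist.* 22, 3–33.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. *Combin. Probab. Comput.* 4, 369–405.

Juditsky, A. and Lambert-Lacroix, S. (2003). Nonparametric confidence set estimation. *Math. Methods Statist.* 12, 410–428.

Lopuhaä, H. P. and Musta, E. (2017). Smooth estimation of a monotone hazard and a monotone density under random censoring. *Stat. Neerl.* 71, 58–82. arXiv:1512.07445.

Nickl, R. and Szabó, B. (2016). A sharp adaptive confidence ball for self-similar functions. *Stochastic Process. Appl.* 126, 3913–3934.

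Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34, 229–253.

Torquato, S. and Stillinger, F. H. (2002). Controlling the short-range order and packing densities of many-particle systems. *J. Phys. Chem. B* 106, 8354–8359.

Zhang, S. and Karunamuni, R. J. (1998). On kernel density estimation near endpoints. *J. Statist. Plann. Inference* 70, 301–316.
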